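# When Active Sampling Improves Ranking: Minimax Rates With Multiscale Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Generalization bounds for ranking usually assume independent training inputs. We determine what is gained when the learner chooses the inputs instead. Let the target on $[0,1]^d$ have Hölder smoothness $s>1$ and satisfy a pairwise noise condition with exponent $\alpha\in(0,1)$. With $m$ labels and a uniform input distribution, the minimax excess ranking error is $m^{-s(1+\alpha)/(2s+d)}$ for passive sampling. For active sampling it is $\max\{m^{-s(1+\alpha)/(2s+d-\beta)},m^{-2s/(2s+d)}\}$, where $\beta=\min\{(\alpha s-d)_+,1\}$. These rates hold up to logarithmic factors in an explicit range of parameters, which includes $\alpha s<d+1$ and $\alpha s\le3(d-1)$. In this range, active sampling improves the exponent if and only if $\alpha s>d$, and it saves at most one dimension. The active rate is attained by a multiscale algorithm that does not know $\alpha$. We bound the error of this algorithm target by target and prove a corresponding lower bound, so that it is nearly minimax outside this range as well. The results also cover Kendall's distance.**

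***Index Terms*— Active sampling, generalization performance, minimax rate, multiscale kernel, noise condition, ranking.**

## I. Introduction

A ranking algorithm learns a score that orders inputs by their expected labels. In applications such as drug discovery, each label requires an experiment, and the experimenter can choose which input to test. It is therefore important to know whether this choice reduces the number of labels needed.

Most of the theory concerns independent samples [1]–[5]. Zhou, Chen, Lan, and Pan [1] introduced multiscale kernels for ranking targets that have both flat and steep parts. They left open the design of an efficient sampling method and its generalization analysis. For independent samples and an $s$-smooth target, Clémençon and Robbiano [4], [5] obtained the rate $m^{-s(1+\alpha)/(2s+d)}$ under a noise condition that is uniform over the levels of the target. They also gave a lower bound in a special case.

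Related problems suggest opposite answers to the sampling question. In Hölder regression, active sampling does not improve the minimax rate [6]. In classification, it improves the rate for every positive noise exponent when ties are excluded, because only one level set must be located [7]–[9]. Ranking involves every level set, but only pairs with nearly equal values can be misordered.

The closest work is on active bipartite ranking [10], [11]. Cheshire and Clémençon [11] give problem-dependent upper and lower bounds on the labels needed to approximate the optimal ROC curve uniformly, under a Hölder condition on the values of the target. That analysis does not use derivatives and does not give minimax rates under a noise condition. The gain found here occurs only when the smoothness exceeds the dimension.

The distinction between flat and steep parts in [1] turns out to decide the question. Steep parts are easy to order, and fine scales and additional labels are needed in the flat parts. Sampling helps when smoothness and the noise condition together force the flat parts to be small. Our contributions are the following.

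1) We propose a multiscale sampling algorithm and bound its error by an explicit complexity of the target. We prove a local lower bound for all learners in terms of the same complexity.
2) We bound the size of the set on which a smooth function with few near ties can be flat, and we construct targets that attain the resulting error bound.
3) We obtain the active and passive minimax rates. The active rate changes form at $\alpha s=d$ and at $\alpha s=d+1$.

Section II presents the model and the algorithm. Section III states the results, Section IV discusses them, and Section V concludes. The proofs are in the appendices.

## II. Multiscale Sampling Algorithm for Ranking

Let $\mathcal X=[0,1]^d$, with the maximum norm $|\cdot|$. A query at $x$ returns a fresh label $y\in[0,1]$ with mean $f(x)$, and $f$ is called the target. Test inputs follow a known distribution $\mu$ without atoms. Write $\Delta_f(x,x')=f(x)-f(x')$.

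Fix $s>1$ and $L>0$, and put $r=\lceil s\rceil-1$. Let $|f|_s$ be the least number that bounds all partial derivatives of orders $1,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. Define

$$\Sigma=\{f:\mathcal X\to[0,1]:\ |f|_s\le L\}.$$

### A. Ranking With Active and Passive Sampling

For $\gamma\in[0,1]$, the error of a score $g$ is

$$\mathcal R(g,f)=\iint_{\Delta_f\ne0}|\Delta_f|^\gamma\Big(\mathbf 1_{\Delta_g\Delta_f<0}+\tfrac12\mathbf 1_{\Delta_g=0}\Big)\,d\mu\,d\mu. \tag{1}$$

Up to normalization, the ranking error used in [1], [2] is $\frac12\mathbb E[|y-y'|-(y-y')\operatorname{sgn}\Delta_g]$. Its excess over the minimum is (1) with $\gamma=1$. For binary labels this is proportional to the loss in AUC. For $\gamma=0$, (1) is Kendall's distance to the true order.

For $0<\alpha<1$, define

$$I(f)=\iint|\Delta_f|^{-\alpha}d\mu\,d\mu,\qquad \mathcal F_A=\{f\in\Sigma:I(f)\le A\}.$$

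The condition $I(f)\le A$ is an averaged form of the noise condition in [3]. It implies

$$\Phi_f(t):=(\mu\otimes\mu)\{|\Delta_f|\le t\}\le At^\alpha,\qquad t>0. \tag{2}$$

Our upper bounds on rates use only (2), so the minimax rates below also hold for the larger class defined by (2).

An *active* learner makes at most $m$ queries, each depending on earlier observations and on internal randomness, and then returns a score. A *passive* learner receives labels at $m$ independent inputs drawn from $\mu$. Let $\mathcal M_{\rm act}(m,A)$ and $\mathcal M_{\rm pas}(m,A)$ be the corresponding minimax values of $\mathbb E\mathcal R$ over all label distributions with target in $\mathcal F_A$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,s,L,\alpha,\gamma$, and on $A$ where it appears.

### B. Multiscale Sampling Algorithm

Let $h_j=2^{-j}$, and let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cells of side $h_j$. Let $K_j$ be the reproducing kernel, for the inner product of $L^2(dx)$, of the functions that are polynomials of degree at most $r$ on each cell of $\mathcal D_j$. Given $N$ independent uniform queries in $Q\in\mathcal D_j$, set

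$$f_Q(x)=\frac{h_j^d}{N}\sum_{i=1}^Ny_iK_j(x_i,x). \tag{3}$$

The accuracy with which two inputs can be compared at scale $j$ is

$$\tau_j(x,x')=\min\{h_j^s,\ h_j^{s-1}|x-x'|\}.$$

It satisfies

$$\tau_{j-1}\ge2^{s-1}\tau_j. \tag{4}$$

*Lemma 1:* There are constants $C_1$ and $C_2\ge4C_1$ such that the following hold for $f\in\Sigma$ and $m\ge2$.

1) If $N\ge h_j^{-2s}\ln m$, then $\sup_Q|f_Q-f|\le C_1h_j^s$ with probability at least $1-m^{-3}$.
2) If $g\in\Sigma$ and $|g-f|\le2C_1h_j^s$ on a union $U$ of cells of $\mathcal D_j$, then $|\Delta_g-\Delta_f|\le C_2\tau_j$ on $U\times U$.

The proof is in Appendix A. A cell at scale $j$ costs about $h_j^{-2s}$ labels, so about $mh_j^{2s}$ cells can be refined. The algorithm refines those involved in the most near ties. Refinement on dyadic cells follows [8], and the mass of near ties is also used in the elimination rule of [11].

**Algorithm 1: Multiscale Sampling for Ranking**

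**Require:** $m,s,L,\gamma$. Set $n=c_1m/\ln^2m$ for a small constant $c_1$. Set $\mathcal A_0=\{\mathcal X\}$ and $V_{-1}=\Sigma$.

**For** $j=0,1,\dots$, while $\mathcal A_j$ is nonempty:

1) For each $Q\in\mathcal A_j$, compute $f_Q$ from $\lceil h_j^{-2s}\ln m\rceil$ new queries.
2) Let $V_j$ consist of all $g\in V_{j-1}$ with $\sup_Q|g-f_Q|\le C_1h_j^s$ for every $Q\in\mathcal A_j$. Choose $g_j\in V_j$. If $V_j$ is empty, stop and return $0$.
3) With $U_j=\bigcup\mathcal A_j$, give each $Q\in\mathcal A_j$ the weight
$$w(Q)=\int_Q\int_{U_j}\tau_j^\gamma\,\mathbf 1_{|\Delta_{g_j}|\le2C_2\tau_j}\,d\mu\,d\mu.$$
4) Keep the $\min\{\#\mathcal A_j,\lfloor nh_j^{2s}\rfloor\}$ cells of largest weight and retire the others. Let $\mathcal A_{j+1}$ consist of the children of the kept cells.

**Return** the last $g_j$, denoted by $g_{\mathbf z}$.

The sets $V_j$ are convex and compact in $C(\mathcal X)$, and we fix any measurable choice in Step 2.

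## III. Generalization Error Analysis

We first introduce the quantity that controls the error for an individual target.

*Definition 1:* For $B\subset\mathcal X$ and $n\ge1$, let

$$W_j(f,B)=\int_B\int_{\mathcal X}\tau_j^\gamma\,\mathbf 1_{|\Delta_f|\le\tau_j}\,d\mu\,d\mu,$$

$$\Gamma_f(n)=\max_{j\ge0}\ \min_{S\subset\mathcal D_j,\ \#S\le nh_j^{2s}}W_j\Big(f,\mathcal X\setminus\bigcup S\Big).$$

Thus $\Gamma_f(n)$ measures the near ties that remain after the best affordable cells have been removed. It is nonincreasing in $n$. The maximum exists because $S$ is empty for large $j$ and $W_j(f,\mathcal X)$ is nonincreasing in $j$.

*Theorem 1:* For $m\ge C$, Algorithm 1 uses at most $m$ labels. For every $f\in\Sigma$, with probability at least $1-m^{-2}$,

$$\mathcal R(g_{\mathbf z},f)\le C\ln m\cdot\Gamma_f(cm/\ln^2m).$$

*Theorem 2:* Let $1/4\le f_0\le3/4$ and $|f_0|_s\le L/2$, and let the labels be binary.

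1) For every active learner $g$ with $m$ labels, there is $f\in\Sigma$ such that
$$\mathbb E\mathcal R(g,f)\ge c\,\Gamma_{f_0}(Cm)$$
and
$$\|f-f_0\|_\infty\le m^{-\frac s{2s+d}},\qquad I(f)\le CI(f_0),\qquad\Gamma_f(2^{d+2s}m)\le3\Gamma_{f_0}(m). \tag{5}$$
2) Let $\mu$ be uniform and $Cmh_j^{2s+d}\le1$. For every passive learner $g$, there is $f\in\Sigma$ with $I(f)\le CI(f_0)$ and $\mathbb E\mathcal R(g,f)\ge cW_j(f_0,\mathcal X)$.

These theorems are proved in Appendices A and B. By (5), the target in the lower bound is close to $f_0$ and is essentially no more complex. In particular, Algorithm 1 is nearly minimax for all $d,s,\alpha$ and $\mu$.

*Corollary 1:* For $m\ge C$,

$$\sup_{f\in\mathcal F_A}\mathbb E\mathcal R(g_{\mathbf z},f)\le C\ln m\cdot\mathcal M_{\rm act}\big(\lfloor cm/\ln^2m\rfloor,CA\big)+m^{-2}.$$

*Proof:* For $f\in\mathcal F_A$, the function $f_0=1/4+f/2$ satisfies $\Gamma_{f_0}\ge\Gamma_f$ and $I(f_0)\le2A$. Apply Theorem 1 to $f$ and Theorem 2 to $f_0$. ■

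It remains to find how large $\Gamma_f$ can be on $\mathcal F_A$. **From here on, except in Appendices A and B, $\mu$ is uniform.** Put

$$\beta=\min\{(\alpha s-d)_+,1\},$$

$$\zeta_{\rm pas}=\frac{s(\alpha+\gamma)}{2s+d},\qquad \zeta_{\rm act}=\min\Big\{\frac{s(\alpha+\gamma)}{2s+d-\beta},\ \frac{s(1+\gamma)}{2s+d}\Big\}.$$

*Definition 2:* For $1\le k\le r$, let $a_k(x)=\max_{|\kappa|=k}|\partial^\kappa f(x)|$, where $|\kappa|$ is the order of the multi-index $\kappa$. Let $a_s(x)=L$. Denote by $k_i(x)$ the largest $k\in\{1,\dots,r,s\}$ that maximizes $a_k(x)h_i^k$. The *flat set* at scale $i$ is $Z_i=\{x:k_i(x)\ne1\}$.

Outside $Z_i$, the linear term dominates the Taylor expansion at scale $h_i$. The next result, proved in Appendix C, is the main geometric step. It shows that the flat set has dimension at most $d-\beta$ and that near ties are rare outside it.

*Proposition 1:* Let $f\in\Sigma$ satisfy (2).

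1) The set $Z_i$ meets at most $C(i+1)^rh_i^{\beta-d}$ cells of $\mathcal D_i$.
2) For $0<\varepsilon\le h_i^s$,
$$(\mu\otimes\mu)\{(x,x'):x\notin Z_i,\ |\Delta_f|\le\varepsilon\}\le C\varepsilon h_i^{-s(1-\alpha)}.$$

Removing the flat set at a suitable scale gives the following estimate, proved in Appendix D.

*Proposition 2:* If $f\in\Sigma$ satisfies (2), then $\Gamma_f(n)\le C(n/\ln^rn)^{-\zeta_{\rm act}}$ for $n\ge C$.

For the converse, we assume that

$$\alpha s<d+1,\qquad\text{or}\qquad0<\alpha-\frac2p<\frac{d-1}s\ \text{ for some integer }p\ge3. \tag{6}$$

The choice $p=\lfloor2/\alpha\rfloor+1$ gives $0<\alpha-2/p\le\alpha^2/(2+\alpha)<\alpha/3$. Hence (6) holds whenever $\alpha s\le3(d-1)$. It holds for every $\alpha\in(0,1)$ if $s\le\max\{d+1,3(d-1)\}$.

*Proposition 3:* Assume (6). There are functions $f_1,f_2:\mathcal X\to[1/4,3/4]$, with $|f_i|_s\le L/2$ and $I(f_i)<\infty$, such that for all large $j$ and $n$,

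$$W_j(f_1,\mathcal X)\ge j^{-C}h_j^{s(\alpha+\gamma)},$$

$$\Gamma_{f_1}(n)\ge(\ln n)^{-C}n^{-\frac{s(\alpha+\gamma)}{2s+d-\beta}},\qquad\Gamma_{f_2}(n)\ge cn^{-\frac{s(1+\gamma)}{2s+d}}.$$

The construction is in Appendix E. We can now state the main result.

*Theorem 3:* Assume (6), and let $A$ be a sufficiently large constant. For all large $m$,

$$(\ln m)^{-C}m^{-\zeta_{\rm act}}\le\mathcal M_{\rm act}(m,A)\le(\ln m)^Cm^{-\zeta_{\rm act}},$$

$$(\ln m)^{-C}m^{-\zeta_{\rm pas}}\le\mathcal M_{\rm pas}(m,A)\le(\ln m)^Cm^{-\zeta_{\rm pas}}.$$

In particular, active sampling improves the minimax exponent if and only if $\alpha s>d$. Both upper bounds hold without (6), and Algorithm 1 attains the active one.

*Proof:* The active upper bound follows from Theorem 1 and Proposition 2. Both lower bounds follow from Theorem 2 and Proposition 3, once $A\ge C\max_iI(f_i)$ with the constant of Theorem 2.

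For the passive upper bound we use the plug-in argument of [4]. Take the largest $j$ with $mh_j^{2s+d}\ge32\ln m$. By the Chernoff bound, with probability at least $1-m^{-3}$ every cell of $\mathcal D_j$ contains at least $h_j^{-2s}\ln m$ inputs. Given these counts, the inputs are uniform in their cells. By Lemma 1, the score $g=\sum_Qf_Q$ satisfies $\|g-f\|_\infty\le C_1h_j^s$ with probability at least $1-2m^{-2}$. On this event,

$$\mathcal R(g,f)\le(2C_1h_j^s)^\gamma\,\Phi_f(2C_1h_j^s), \tag{7}$$

and (2) gives the bound.

Finally, since $\alpha<1$, we have $\zeta_{\rm act}>\zeta_{\rm pas}$ exactly when $\beta>0$. ■

## IV. Comparison of the Sampling Models

Table I describes the three regimes under (6). In each, $\zeta_{\rm act}$ is the smaller of the listed exponent and $s(1+\gamma)/(2s+d)$. The latter is the cost of comparing values in two distant steep regions.

**TABLE I. Active Exponents and Hard Targets**

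| Regime | Exponent | Critical set of the hard target |
|---|---|---|
| $\alpha s\le d$ | $\dfrac{s(\alpha+\gamma)}{2s+d}$ | Cantor set of dimension $d$ |
| $d<\alpha s<d+1$ | $\dfrac{s(\alpha+\gamma)}{2s+2d-\alpha s}$ | Cantor set of dimension $2d-\alpha s$ |
| $\alpha s\ge d+1$ | $\dfrac{s(\alpha+\gamma)}{2s+d-1}$ | Cantor set of positive area in a hyperplane |

*Remark 1:* In classification with $s\ge1$ and noise exponent $\alpha$, the active upper bound of [8] replaces $d$ by $(d-\alpha)_+$. The gain there starts at $\alpha=0$. In ranking with $\alpha s<d$, a target can be flat on a set of positive volume while its values on that set are spread widely enough to satisfy (2). Labels are then needed throughout the set.

*Remark 2:* The feasibility problem in Step 2 is not needed for Theorem 3. Replace $\tau_j$ by $h_j^s$ in Algorithm 1 and Definition 1. Take $g_j=\sum_{Q\in\mathcal A_j}f_Q$, and return the sum of $f_Q$ over the retired cells. Both functions are within $C_1h_j^s$ of $f$ on $U_j$, so inequality (8) and the rest of the proof of Theorem 1 remain valid. The proof of Proposition 2 uses only $\tau_j\le h_j^s$. Thus the active rate is attained by an explicit multiscale kernel expansion $\sum_j\sum_ic_{j,i}K_j(x_i,\cdot)$.

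*Remark 3:* Some restriction such as (6) is necessary. Let $d=1$, $s\ge3$ and $\alpha>2/3$. A point with $f'=f''=0$ would give $\Phi_f(t)\ge ct^{2/3}$ for small $t$, contrary to (2). The class $\mathcal F_A$ is compact in $C^2[0,1]$, so $|f'|+|f''|\ge c$ uniformly on it. Hence $[0,1]$ splits into boundedly many intervals on which $f$ is monotone and either $|f'|\ge c$ or $|f''|\ge c$. Each contributes at most $C|t-t_0|^{-1/2}$, for some $t_0$, to the density of $f(x)$. It follows that $\Phi_f(t)\le Ct\ln(e/t)$ for $t\le1$. By (7), passive sampling already attains the exponent $s(1+\gamma)/(2s+1)$, which exceeds $\zeta_{\rm pas}$.

## V. Conclusion

We have answered the sampling question of [1] for smooth targets under a pairwise noise condition. Under (6), active sampling improves the minimax exponent exactly when $\alpha s>d$. The improvement comes from refining the flat part of the target and amounts to at most one dimension. Two questions remain.

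1) *Exponents Outside (6):* Corollary 1 shows that Algorithm 1 remains nearly minimax, but we have no closed formula for the rate. Remark 3 suggests that it depends on which finite-order singularities the noise condition permits.
2) *Logarithmic Factors:* We have not optimized these factors or determined which of them are necessary.

## Appendix A
## Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Choose an orthonormal basis of the polynomials of degree at most $r$ on the unit cube. Transfer it affinely to $Q$, obtaining uniformly bounded functions $e_k$. On $Q$,

$$f_Q=\sum_k\Big(\frac1N\sum_iy_ie_k(x_i)\Big)e_k.$$

By Hoeffding's inequality, with probability at least $1-m^{-3}$ all coefficients are within $C\sqrt{\ln m/N}\le Ch_j^s$ of their means. The mean of $f_Q$ is the orthogonal projection of $f$ onto the polynomials on $Q$. This projection is bounded in the supremum norm and fixes Taylor polynomials of degree $r$. Its error is therefore at most $Ch_j^s$, which proves part 1.

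For part 2, let $u=g-f$. If $|x-x'|\ge h_j$, then $|\Delta_u|\le4C_1\tau_j$. Otherwise, consider the Taylor polynomial of $u$ at $x$. It is bounded by $Ch_j^s$ on the cell containing $x$. Equivalence of norms on polynomials gives $|\partial^\kappa u(x)|\le Ch_j^{s-|\kappa|}$ for $|\kappa|\le r$. Taylor's formula then gives $|\Delta_u|\le Ch_j^{s-1}|x-x'|$. ■

*Proof of Theorem 1:* No cell is kept once $nh_j^{2s}<1$, so there are at most $C\ln m$ levels. Level $0$ uses $\lceil\ln m\rceil$ labels. Level $j+1$ uses at most

$$2^dnh_j^{2s}\lceil h_{j+1}^{-2s}\ln m\rceil\le Cn\ln m$$

labels. The total is at most $m$ if $c_1$ is small.

At most $m$ cells are sampled, each with new queries. With probability at least $1-m^{-2}$, all the estimates satisfy part 1 of Lemma 1. On this event $f\in V_j$ for every $j$. Since also $g_j,g_{\mathbf z}\in V_j$, part 2 gives

$$|\Delta_{g_j}-\Delta_f|\le C_2\tau_j,\qquad|\Delta_{g_{\mathbf z}}-\Delta_f|\le C_2\tau_j\qquad\text{on }U_j\times U_j. \tag{8}$$

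The retired cells partition $\mathcal X$. Consider a pair with $\Delta_{g_{\mathbf z}}\Delta_f\le0$. By symmetry, assume that the cell of $x$ is retired at level $j$ and that of $x'$ no earlier. Both points lie in $U_j$, so (8) gives $|\Delta_f|\le C_2\tau_j$ and $|\Delta_{g_j}|\le2C_2\tau_j$. Therefore,

$$\mathcal R(g_{\mathbf z},f)\le C\sum_j\ \sum_{Q\text{ retired at level }j}w(Q).$$

Fix an integer $q\ge0$ with $2^{q(s-1)}\ge3C_2$. For large $m$, no cell is retired at a level $j<q$. Let $j\ge q$, and let $S\subset\mathcal D_j$ satisfy $\#S\le nh_j^{2s}$. Pairs counted in $w(Q)$ satisfy $|\Delta_f|\le3C_2\tau_j\le\tau_{j-q}$, by (8) and (4). Since the heaviest cells are kept,

$$\sum_{Q\text{ retired at level }j}w(Q)\le\sum_{Q\in\mathcal A_j\setminus S}w(Q)\le W_{j-q}\Big(f,\mathcal X\setminus\bigcup S\Big).$$

Put $n'=2^{-q(d+2s)}n$. Take $S$ to consist of the descendants of a minimizing family at level $j-q$ in the definition of $\Gamma_f(n')$. Then $\#S\le nh_j^{2s}$, and the last expression is at most $\Gamma_f(n')$. Summing over the levels completes the proof. ■

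## Appendix B
## Proof of Theorem 2

We use Assouad's method [12] with a continuous prior. As in [9], the prior satisfies the noise condition only with high probability. We need the elementary fact that, for $\omega$ uniform on $[-1,1]$ and real $u,v$,

$$\mathbb E|u+\omega v|^{-\alpha}\le|v|^{-\alpha}/(1-\alpha). \tag{9}$$

*Step 1 (The prior):* Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and is supported in $(-3/2,3/2)^d$. Put $b_0=\psi$ and $b_\nu(v)=v_\nu\psi(v)$ for $1\le\nu\le d$. If $|v|\le1/2$, then for every $v'$,

$$\max_{0\le\nu\le d}|b_\nu(v)-b_\nu(v')|\ge\tfrac25\min\{1,|v-v'|\}. \tag{10}$$

For $|v'|\ge3/2$ this follows from $\nu=0$. Otherwise it follows from the identity

$$v_\nu-v'_\nu=b_\nu(v)-b_\nu(v')-\big(b_0(v)-b_0(v')\big)v'_\nu.$$

Fix a level $j\ge1$ and a family $\mathcal P\subset\mathcal D_j$, both to be chosen below. Let $z_Q$ be the center of $Q$, and let $3Q$ be the open concentric cube of side $3h_j$. Define $f_\omega=f_0+u_\omega$, where

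$$u_\omega(x)=\eta h_j^s\sum_{Q\in\mathcal P}\sum_{\nu=0}^d\omega_{Q,\nu}\,b_\nu\Big(\frac{x-z_Q}{h_j}\Big)$$

and the coefficients are independent and uniform on $[-1,1]$. Each point lies in at most $3^d$ of the cubes $3Q$. Hence a small constant $\eta$ ensures

$$|u_\omega|_s\le L/2,\qquad\|u_\omega\|_\infty\le h_j^s/8,\qquad|\Delta_{u_\omega}|\le(2^{s-1}-1)\tau_j. \tag{11}$$

In particular, $f_\omega\in\Sigma$ and $1/8\le f_\omega\le7/8$.

For a fixed pair $x\ne x'$, write $\Delta_{f_\omega}=\Delta_{f_0}+\sum_k\omega_kt_k$, where $k$ runs over the indices $(Q,\nu)$. At most $M=2\cdot3^d(d+1)$ of the $t_k$ are nonzero, and $|t_k|\le C\eta\tau_j$. If $|\Delta_{f_0}|\ge2M\max_k|t_k|$, then $|\Delta_{f_\omega}|\ge|\Delta_{f_0}|/2$. Otherwise, apply (9) to the coefficient with the largest $|t_k|$. In both cases,

$$\mathbb E|\Delta_{f_\omega}|^{-\alpha}\le C|\Delta_{f_0}|^{-\alpha},\qquad\text{and so}\qquad\mathbb EI(f_\omega)\le CI(f_0). \tag{12}$$

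*Step 2 (One pair):* Let $N_Q$ be the number of queries in $3Q$. Call $Q\in\mathcal P$ *undersampled* if $\mathbb EN_Q\le c_2h_j^{-2s}$. Here the expectation includes the prior, and $c_2$ is a small constant. Let $x$ lie in an undersampled cell $Q$, and let $x'\ne x$ satisfy $|\Delta_{f_0}|\le\eta\tau_j/20$.

By (10), some index $k_*=(Q,\nu)$ has $|t_{k_*}|\ge2\eta\tau_j/5$. Consider the event

$$E=\Big\{|\omega_{k_*}|\ge\tfrac12,\ \ \Big|\sum_{k\ne k_*}\omega_kt_k\Big|\le\eta\tau_j/20\Big\}.$$

The bounds on the number and size of the $t_k$ show that $E$ has probability at least a constant $\pi_0>0$. Let $\omega'$ be $\omega$ with the sign of $\omega_{k_*}$ reversed. This map preserves the prior and $E$. On $E$, the differences $\Delta_{f_\omega}$ and $\Delta_{f_{\omega'}}$ have opposite signs and absolute values at least $\eta\tau_j/10$.

Let $P_\omega$ be the law of the learner's observations and randomness under $f_\omega$. The two targets differ only on $3Q$, and by at most $Ch_j^s$. The chain rule for relative entropy, which allows adaptive queries, gives

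$$\mathrm{KL}(P_\omega,P_{\omega'})\le Ch_j^{2s}\,\mathbb E[N_Q\mid\omega].$$

By the Pinsker and Jensen inequalities, $\mathbb E\,\mathrm{TV}(P_\omega,P_{\omega'})\le\pi_0/2$ if $c_2$ is small.

Let $e(\omega)$ be the probability under $P_\omega$ that the learner misorders the pair, with ties counted as $1/2$. On $E$ we have $e(\omega)+e(\omega')\ge1-\mathrm{TV}(P_\omega,P_{\omega'})$. Thus $\mathbb E[e\mathbf 1_E]\ge\pi_0/4$.

By (12) and Markov's inequality, the event $G=\{I(f_\omega)\le CI(f_0)\}$ has probability at least $1-\pi_0/8$ if $C$ is large. It does not depend on the pair. We conclude that

$$\mathbb E\big[|\Delta_{f_\omega}|^\gamma e(\omega)\mathbf 1_{E\cap G}\big]\ge c\tau_j^\gamma.$$

Fix an integer $q\ge0$ with $2^{-q(s-1)}\le\eta/20$, and let $B$ be the union of the undersampled cells. Integrating over pairs and using (4), we find $\omega\in G$ such that

$$\mathbb E[\mathcal R(g,f_\omega)\mid\omega]\ge cW_{j+q}(f_0,B). \tag{13}$$

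*Step 3 (Passive sampling):* Take $\mathcal P=\mathcal D_j$. Since $\mathbb EN_Q\le3^dmh_j^d$, every cell is undersampled when $Cmh_{j+q}^{2s+d}\le1$. For large $C$ this condition also forces $j\ge1$. Thus (13) proves part 2, with $j+q$ as the level in its statement.

*Step 4 (Active sampling):* Let $H$ be the union of a minimizing family at level $j-1$ in the definition of $\Gamma_{f_0}(m)$. Take

$$\mathcal P=\{Q\in\mathcal D_j:3Q\cap H=\emptyset\}.$$

At most $Cmh_j^{2s}$ cells are outside $\mathcal P$. Since $\sum_QN_Q\le3^dm$, at most $Cmh_j^{2s}$ cells of $\mathcal P$ fail to be undersampled. Hence $\mathcal X\setminus B$ is a union of at most $C_3mh_{j+q}^{2s}$ cells of $\mathcal D_{j+q}$. The constant $C_3$ is independent of $j$, and we may assume $C_3\ge2^{(q+1)(2s+d)}$.

If $\Gamma_{f_0}(C_3m)=0$, take $f=f_0$. Otherwise, choose $j$ so that $j+q$ attains the maximum defining $\Gamma_{f_0}(C_3m)$. Not all cells at that level can be removed, so $C_3mh_{j+q}^{2s+d}<1$. This gives $j\ge1$ and $h_j\le m^{-1/(2s+d)}$. Now (13), (11) and $\omega\in G$ give the error bound and the first two claims in (5), with $f=f_\omega$.

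It remains to bound $\Gamma_f(2^{d+2s}m)$. At level $0$, the only cell can be removed.

For $1\le i\le j$, (11) and (4) show that $|\Delta_f|\le\tau_i$ implies $|\Delta_{f_0}|\le\tau_{i-1}$. Thus $W_i(f,\cdot)\le W_{i-1}(f_0,\cdot)$. Remove the children of a minimizing family for $\Gamma_{f_0}(m)$ at level $i-1$. There are at most $2^{d+2s}mh_i^{2s}$ of them, and what remains contributes at most $\Gamma_{f_0}(m)$.

For $i>j$, the inequality $|\Delta_f|\le\tau_i$ implies $|\Delta_{f_0}|\le\tau_{j-1}$. Since $f=f_0$ on $H$, separating the pairs in $H\times H$ gives, for every $B'\subset\mathcal X$,

$$W_i(f,B')\le W_i(f_0,B')+2W_{j-1}(f_0,\mathcal X\setminus H).$$

Minimizing over the removed cells gives at most $3\Gamma_{f_0}(m)$. ■

## Appendix C
## Proof of Proposition 1

We have $k_0(x)=s$, and $k_i(x)$ is nonincreasing in $i$. For $0\le|\kappa|=k\le r$, Taylor's formula gives

$$|\partial^\kappa f(x')-\partial^\kappa f(x)|\le C\sum_{k'\in\{1,\dots,r,s\},\ k'>k}a_{k'}(x)|x-x'|^{k'-k}. \tag{14}$$

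If $k_i(x)=k\le r$, then $a_{k'}(x)\le a_k(x)h_i^{k-k'}$. So there is a constant integer $q\ge0$ such that, in this case,

$$|\partial^\kappa f(x')-\partial^\kappa f(x)|\le\tfrac12a_k(x)\qquad\text{for }|\kappa|=k,\ |x-x'|\le h_{i+q}. \tag{15}$$

*Part 1:* The claim is trivial if $\beta=0$, so assume $\alpha s>d$. Classify the points of $Z_i$ by the sequence $(k_0(x),\dots,k_i(x))$. It is nonincreasing with values in $\{2,\dots,r,s\}$, so there are at most $(i+1)^r$ classes. Fix a class $Z$, and let $N_t$ be the number of cells of $\mathcal D_t$ that meet it.

Let $t_0\le i$ be the last index at which the sequence equals $s$. By (14) with $k=0$, the oscillation of $f$ is at most $Ch_{t_0}^s$ on each cell counted by $N_{t_0}$. All pairs within such a cell are counted by $\Phi_f(Ch_{t_0}^s)$. Hence (2) gives $N_{t_0}h_{t_0}^{2d}\le Ch_{t_0}^{\alpha s}$, that is,

$$N_{t_0}\le Ch_{t_0}^{\alpha s-2d}. \tag{16}$$

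Suppose next that the sequence has a constant value $k\in\{2,\dots,r\}$ from index $t$ to index $t'$. We claim that

$$N_{t'}\le C(h_t/h_{t'})^{d-1}N_t. \tag{17}$$

This is clear if $t'<t+q$. Otherwise, take $Q\in\mathcal D_{t+q}$ containing a point $x_0\in Z$. Write $a=a_k(x_0)=|\partial_\nu\partial^\kappa f(x_0)|$ with $|\kappa|=k-1$. Note that $a>0$, since $ah_t^k\ge Lh_t^s$. By (15), throughout $Q$ we have $a_k\le3a/2$ and $|\partial_\nu\partial^\kappa f|\ge a/2$.

For $x\in Z\cap Q$, the equality $k_{t'}(x)=k$ implies

$$|\partial^\kappa f(x)|\le a_{k-1}(x)\le a_k(x)h_{t'}\le\tfrac32ah_{t'}.$$

Therefore $|\partial^\kappa f|\le Cah_{t'}$ on every cell of $\mathcal D_{t'}$ inside $Q$ that meets $Z$. Along each line in direction $\nu$, the function $\partial^\kappa f$ is monotone in $Q$, with slope at least $a/2$ in absolute value. The union of these cells thus has volume at most $Ch_{t'}h_t^{d-1}$. Their number is at most $C(h_t/h_{t'})^{d-1}$. Summing over the at most $2^{qd}N_t$ choices of $Q$ proves (17).

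After $t_0$ there are at most $r-1$ runs of constant value. Passing from one run to the next multiplies the count by at most $2^d$. Combining (16) and (17), we obtain

$$N_i\le Ch_{t_0}^{\alpha s-d-1}h_i^{1-d}\le Ch_i^{\beta-d}.$$

The last step uses $h_{t_0}\le1$ if $\alpha s\ge d+1$, and $h_{t_0}\ge h_i$ otherwise. Summing over the classes proves part 1.

*Part 2:* Fix $v\in\mathbb R$ and a coordinate $\nu$. Cut each line of $\mathcal X$ in direction $\nu$ into segments of length $h_{i+q}$. Consider a segment containing a point $x\notin Z_i$ with $|f(x)-v|\le\varepsilon$ and $|\partial_\nu f(x)|=a_1(x)=:a$.

We have $a\ge Lh_i^{s-1}$, and (15) gives $a/2\le|\partial_\nu f|\le3a/2$ on the segment. The part of the segment where $|f-v|\le\varepsilon$ therefore has length at most $4\varepsilon/a$.

Put $\delta=2^{-q-1}Lh_i^s/a\le h_{i+q}/2$. The points of the segment within distance $\delta$ of $x$ form a set of length at least $\delta$, on which $|f-v|\le(1+L)h_i^s$. The ratio of $4\varepsilon/a$ to $\delta$ is $C\varepsilon h_i^{-s}$. Summing over segments, integrating over lines, and summing over $\nu$, we get

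$$\mu\{x\notin Z_i:|f(x)-v|\le\varepsilon\}\le C\varepsilon h_i^{-s}\,\mu\{|f-v|\le(1+L)h_i^s\}.$$

Set $v=f(x')$, integrate over $x'$, and apply (2). ■

## Appendix D
## Proof of Proposition 2

Let $n'=n/(C_4\ln^rn)$ for a large constant $C_4$. Put

$$h_-=(n')^{-1/(2s+d-\beta)},\qquad h_+=(n')^{-1/(2s+d)}.$$

We bound the contribution of each level $j$ to $\Gamma_f(n)$.

If $h_j\ge h_+$, all cells can be removed, and the contribution is zero. If $h_j\le h_-$, then (2) gives $W_j(f,\mathcal X)\le Ah_-^{s(\alpha+\gamma)}$.

In the remaining case $h_-<h_j<h_+$, we have $\beta>0$, and $V=n'h_j^{2s+d}$ lies in $(h_j^\beta,1)$. Let $i$ be the least index with $h_i^\beta\le V$. Then $1\le i\le j\le C\ln n$ and $h_i>V^{1/\beta}/2$. By part 1 of Proposition 1, $Z_i$ is covered by at most

$$C(i+1)^rh_i^\beta h_j^{-d}\le C(\ln n)^rn'h_j^{2s}\le nh_j^{2s}$$

cells of $\mathcal D_j$. Remove them. By part 2 with $\varepsilon=h_j^s$, the contribution is at most

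$$Ch_j^{s(1+\gamma)}h_i^{-s(1-\alpha)}\le Ch_j^{s(1+\gamma)}\big(n'h_j^{2s+d}\big)^{-s(1-\alpha)/\beta}.$$

For fixed $n'$, the right side is a multiple of a power of $h_j$, so its maximum on $[h_-,h_+]$ is at an endpoint. The endpoint values are $Ch_-^{s(\alpha+\gamma)}$ and $Ch_+^{s(1+\gamma)}$. The larger of them is $C(n')^{-\zeta_{\rm act}}$. ■

## Appendix E
## Proof of Proposition 3

We use sums of smooth Cantor staircases. Such functions go back to the examples showing that Sard's theorem requires smoothness [13], [14]. Their weights are chosen by the averaging argument of Kaufman [15]. For a function $\phi$ on $[0,1]$, define $\Phi_\phi$ as in (2), using Lebesgue measure.

*Lemma 2:* Let $0<a<1$ and $as<2$. There are a function $\phi$ on $[0,1]$ with $|\phi|_s<\infty$ and numbers $0<\ell_i\le\lambda_i$, with $c\le\ell_{i+1}/\ell_i\le1/2$, for which the following hold.

1) For each $i$, there are $2^i$ disjoint intervals of length $\lambda_i$, on each of which $\phi$ oscillates by at most $C\ell_i^s$.
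2) The lengths satisfy
$$c(i+1)^{-4}\ell_i^{as}\le2^i\lambda_i^2\le C(i+1)^{-2}\ell_i^{as},\qquad2^i\lambda_i\ge c(i+1)^{-4}\ell_i^{(as-1)_+}. \tag{18}$$
3) For $0<t\le1$, we have $\Phi_\phi(t)\le Ct^a/\ln^2(e/t)$.

*Proof:* Start from $[0,1]$, and remove a central open gap of length $\ell_i$ from each interval of generation $i$. The intervals of generation $i$ then have length

$$\lambda_i=2^{-i}\Big(1-\sum_{k<i}2^k\ell_k\Big).$$

If $as<1$, take $\ell_i=c_0\big((i+i_0)^22^{-i}\big)^{1/(as)}$. Choose $i_0$ so large that $\ell_{i+1}/\ell_i\le1/2$, and choose $c_0$ so that $\sum_i2^i\ell_i=1/2$. Then $1/2\le2^i\lambda_i\le1$, which gives (18).

If $1\le as<2$, take $\ell_i=c_0\big((i+1)^{-4}2^{-i}\big)^{1/(2-as)}$, with $\sum_i2^i\ell_i=1$. Then

$$\ell_i\le\lambda_i=\sum_{k\ge i}2^{k-i}\ell_k\le C(i+1)\ell_i.$$

Since $2^i\ell_i^{2-as}$ is a constant multiple of $(i+1)^{-4}$, (18) follows again.

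Let $T$ be the resulting Cantor set. Define $\phi$ as the integral from $0$ of the function that vanishes on $T$ and equals

$$\Big(\frac{(u-u_-)(u_+-u)}{u_+-u_-}\Big)^{s-1}$$

on each gap $(u_-,u_+)$. On a gap of length $\ell$, this is $\ell^{s-1}\chi((u-u_-)/\ell)$ with $\chi(v)=(v(1-v))_+^{s-1}$. These pieces have disjoint supports and uniformly bounded Hölder norms of order $s-1$. Hence $|\phi|_s<\infty$. The oscillation on an interval of generation $i$ is at most $\sum_{k\ge i}2^{k-i}\ell_k^s\le C\ell_i^s$, because $s>1$. This proves part 1.

For part 3, note that $\phi'(u)\ge(\operatorname{dist}(u,T)/2)^{s-1}$. Every interval of length $3\lambda_i$ in $[0,1]$ contains an open interval of length $\ell_i$ disjoint from $T$. Indeed, it either contains an interval of generation $i$ together with its gap, or contains a stretch of length $\lambda_i$ between such intervals. So $\phi$ increases on it by at least $c\ell_i^s$.

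Let $t=c'\ell_i^s$ for a sufficiently small constant $c'$. For every $u$, the interval $\{v:|\phi(v)-\phi(u)|\le t\}$ has length at most $6\lambda_i$. If $\delta=\operatorname{dist}(u,T)>\ell_i$, then $\phi'\ge(\delta/4)^{s-1}$ within distance $\delta/2$ of $u$. In this case the interval has length at most $Ct\delta^{1-s}$.

The set $\{u:\operatorname{dist}(u,T)\le\ell_k\}$ has measure at most $3\cdot2^k\lambda_k$, and for $k=0$ it is all of $[0,1]$. Split according to the distance from $T$. Using $\ell_{k+1}^{1-s}\le C\lambda_k\ell_k^{-s}$ and (18), we obtain

$$\begin{aligned}\Phi_\phi(t)&\le C\sum_{k\le i}2^k\lambda_k^2(\ell_i/\ell_k)^s\\&\le C\ell_i^{as}\sum_{k\le i}(k+1)^{-2}2^{-(i-k)s(1-a)}\le C\ell_i^{as}(i+1)^{-2}.\end{aligned}$$

Part 3 follows from the monotonicity of $\Phi_\phi$ and the bounds on $\ell_{i+1}/\ell_i$. ■

*Proof of Proposition 3:* Choose functions $\phi_1,\dots,\phi_d$ as follows.

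*Case I:* If $\alpha s<d+1$, let every $\phi_\nu$ be the function of Lemma 2 with $a=\alpha/d$.

*Case II:* If $\alpha s\ge d+1$, then $\beta=1$, and (6) gives $d\ge2$ and an integer $p\ge3$. Let $\phi_1(u)=u^p$. Let the other $\phi_\nu$ be the function of Lemma 2 with $a=(\alpha-2/p)/(d-1)<1/s$. Here

$$\Phi_{\phi_1}(t)\le2\int_0^1\min\{u,tu^{1-p}\}\,du\le Ct^{2/p}.$$

In both cases, $\prod_\nu\Phi_{\phi_\nu}(t)\le Ct^\alpha/\ln^2(e/t)$ for $t\le1$. Let $F_w(x)=\sum_\nu w_\nu\phi_\nu(x_\nu)$, with $w$ uniform on $[-1,1]^d$. By (9) and independence of the coordinates,

$$\begin{aligned}\mathbb E_wI(F_w)&\le C\iint\Big(\max_\nu|\phi_\nu(x_\nu)-\phi_\nu(x'_\nu)|\Big)^{-\alpha}dx\,dx'\\&\le C+C\int_0^1t^{-\alpha-1}\prod_\nu\Phi_{\phi_\nu}(t)\,dt<\infty.\end{aligned}$$

Fix $w$ with nonzero entries and $I(F_w)<\infty$. Set $f_1=1/2+cF_w$, with $c$ small enough that $1/4\le f_1\le3/4$ and $|f_1|_s\le L/2$.

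Given a large $j$, let $i$ be the least index with $\ell_i\le c_3h_j$, where $c_3$ is a small constant. Then $\ell_i\ge ch_j$ and $i\le Cj$. In Case I, a *box* is a product of $d$ intervals of generation $i$. In Case II, it is the product of $[0,\ell_i^{s/p}]$ and $d-1$ such intervals. Let $v$ be the volume of a box and $U$ the union of the boxes.

The oscillation of $f_1$ on a box is at most $C\ell_i^s$. For each $x$ in a box, the points $x'$ with $|x_d-x'_d|\ge\lambda_i/4$ make up at least half of that box. If $c_3$ is small, these pairs satisfy

$$\tau_j\ge h_j^{s-1}\ell_i/4\ge C\ell_i^s\ge|\Delta_{f_1}|.$$

They also satisfy $\tau_j\ge ch_j^s$. Hence, for every $B\subset\mathcal X$,

$$W_j(f_1,B)\ge ch_j^{s\gamma}\,v\,\mu(B\cap U). \tag{19}$$

The product $v\mu(U)$ equals $(2^i\lambda_i^2)^d$ in Case I and $\ell_i^{2s/p}(2^i\lambda_i^2)^{d-1}$ in Case II. By (18), both are at least $j^{-C}h_j^{\alpha s}$. This proves the bound on $W_j(f_1,\mathcal X)$.

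A cell of $\mathcal D_j$ covers at most a fraction $j^Ch_j^{d-\beta}$ of $U$. In Case I, this follows from $\mu(U)=(2^i\lambda_i)^d\ge j^{-C}h_j^\beta$. In Case II, $\mu(U)\ge j^{-C}\ell_i^{s/p}$, while a cell meets $U$ in volume at most $\ell_i^{s/p}h_j^{d-1}$.

Thus at least half of $U$ remains after removing any $nh_j^{2s}$ cells, provided that $j^Cnh_j^{2s+d-\beta}\le1/2$. Take the least $j\ge1$ satisfying this inequality. It has $j\le C\ln n$ and $h_j\ge(\ln n)^{-C}n^{-1/(2s+d-\beta)}$. Now (19) gives the bound on $\Gamma_{f_1}(n)$.

Finally, let $f_2(x)=1/2+c(x_1-1/2)^2$ with $c$ small. Then $|\Delta_{f_2}|=c|x_1-x'_1||x_1+x'_1-1|$, so $I(f_2)<\infty$. For large $j$, the pairs with $1/8\le x_1\le1/4$ and $|x_1+x'_1-1|\le h_j^s$ satisfy $|\Delta_{f_2}|\le h_j^s=\tau_j$. Therefore,

$$W_j(f_2,B)\ge h_j^{s(1+\gamma)}\,\mu\{x\in B:1/8\le x_1\le1/4\}.$$

Take the least $j$ with $nh_j^{2s+d}\le1/16$. The removed cells then have total volume at most $1/16$, and the bound on $\Gamma_{f_2}(n)$ follows. ■
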